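# Pure Exploration in Linear Bandits without a Link Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-budget pure exploration over an arbitrary set of $n$ arms in $\mathbb R^d$ whose utilities have range at most one and lie within $\gamma_{\max}$ of a linear function. The learner compares pairs of arms under independent $\sigma$-subgaussian noise. We assume only that the mean of a comparison is fixed in time, favors the better arm, and is *at least* the difference in utility. It may otherwise depend on the pair in any way. We give a polynomial-time algorithm that knows neither $\sigma$ nor $\gamma_{\max}$. Once the budget $T$ exceeds $\tilde O(d\log n)$, it returns with high probability an arm with gap
$$\tilde O\Big(\sigma\sqrt{d\log n/T}+\gamma_{\max}\sqrt d+1/T\Big),$$
where $\tilde O$ hides powers of $\log T$. Up to such factors, the first two terms are necessary in the worst case even when the mean of a comparison equals the utility difference. We also prove gap-dependent error bounds, and show that non-adaptive designs can need $2^{\Omega(\sqrt d)}$ comparisons.

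## 1. Introduction

Linear structure lets a learner find a good arm with a budget governed by the dimension $d$ instead of the number of arms $n$. Alieva, Cutkosky and Das (2021) showed that this survives unknown noise and small additive misspecification. Their algorithm halves the set of arms $\log_2 n$ times using least squares, needs a budget of order $d\log n$ to start, and tolerates misspecification of order $\Delta/\sqrt d$ when the gaps are $\Delta$.

That tolerance cannot be improved much for arbitrary errors (Du et al., 2020; Lattimore et al., 2020). It is nevertheless very restrictive. A model may rank the arms perfectly and still be wrong about their values by a constant. This happens when rewards pass through an unknown increasing function. It also happens with preference feedback in which some pairs are easier to judge than others, and then no link function describes the data at all. Guarantees based on additive error say nothing about these cases.

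We show that such errors cost only logarithmic factors in the worst case, however large they are. We replace the usual equation, that the mean of a comparison *equals* the utility difference, by an inequality: the mean has the right sign and is *at least* that large. Under this assumption alone we obtain, for every arm set:

1. the minimax simple regret of misspecified linear bandits, up to powers of $\log T$ (Theorem 1);
2. exponentially small identification error, with a complexity governed by the $d$ best arms, when $\gamma_{\max}$ is at most about the $d$-th gap divided by $\sqrt d$ (Corollary 2).

Adaptivity is essential. One fixed design attains the linear rate when the equation holds, but under the inequality fixed designs can need $2^{\Omega(\sqrt d)}$ comparisons (Theorem 8).

The main obstacle is bias. Suppose we sort about $d$ arms to precision $\eta$ and extrapolate linearly to the others. The sorting errors need not average out, so they can be amplified to $\eta\sqrt d$. Making $\eta$ small enough would cost $d^2/\epsilon^2$ comparisons for accuracy $\epsilon$. We instead sort coarsely and then *audit* a small random part of the sample at each finer precision. The audit does not correct the bias. It detects when the bias matters for a given arm, and it raises few false alarms.

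### 1.1. Related work

Fixed-budget elimination goes back to Karnin et al. (2013). Alieva et al. (2021) and Yang and Tan (2022) combine it with experimental design. Azizi et al. (2022) and Jun et al. (2021) treat generalized linear models with a known link. Single-index bandits allow an unknown link, but Kang et al. (2026), Ma and Cai (2025) and Dey et al. (2026) rely on randomly drawn contexts. Rajaraman et al. (2024) study ridge functions on the Euclidean ball. We know of no published guarantee nearly linear in $d$ for arbitrary finite arm sets, even in the special case of an unknown link.

Our assumption is a one-sided Tsybakov condition on comparisons, related to the median condition of Manski (1975). The closest technique is that of Kane et al. (2017): sort a random sample, infer the status of other points, and use symmetry to show that many can be inferred. Cohen-Addad et al. (2025) apply it to linear optimization with exact comparisons. Hopkins et al. (2020) extend it to classification under two-sided Tsybakov noise, with query complexity polynomial in $d$. We borrow the sampling and symmetry argument. Our inference rule uses an identity for online ridge regression (Azoury and Warmuth, 2001; Zhdanov and Kalnishkan, 2013). The audit draws on multilevel Monte Carlo (Giles, 2008) and precision sampling (Andoni et al., 2011).

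## 2. Problem Statement

The learner is given arms $x_1,\dots,x_n\in\mathbb R^d$, with $2\le d\le n$. Their utilities are
$$y_i=\langle\theta,x_i\rangle+\gamma_i,\qquad |\gamma_i|\le\gamma_{\max}.$$
For the analysis we index the arms so that $y_1\ge\dots\ge y_n$. We write $\Delta_i=y_1-y_i$ and assume $\Delta_n\le1$.

At each of $T$ steps the learner picks a pair $(i,j)$ and observes $\mu_{ij}$ plus independent, centered, $\sigma$-subgaussian noise whose law may depend on the pair. It then outputs an arm $\hat\imath$. Our only assumption on the fixed, unknown matrix $\mu$ is
$$\mu_{ji}=-\mu_{ij},\qquad \mu_{ij}\ge y_i-y_j\quad\text{whenever } y_i\ge y_j. \tag{1}$$
The constant one in front of $y_i-y_j$ fixes the unit of utility. The model includes the following cases.

- **Misspecified linear bandits.** Subtracting the rewards of two pulls gives (1) with equality.
- **Unknown links.** The mean rewards are $f(y_i)$, where $f(u)-f(v)\ge u-v$ for $u\ge v$. The function $f$ need not be continuous.
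- **Preferences with unknown noise levels.** The observation is $\pm1$, and the better arm wins with probability at least $(1+|y_i-y_j|)/2$. The excess over this bound may be different for every pair.

We may assume $\gamma_{\max}\le1$, since our bounds are otherwise trivial. The algorithm uses only differences of arms. We express them in a 2-approximate barycentric spanner of the set of differences, which can be computed in polynomial time (Awerbuch and Kleinberg, 2008). This is a basis of differences in which every difference has coordinates in $[-2,2]$. Hence
$$\|x_i-x_j\|_2^2\le4d,\qquad\|\theta\|_2\le3\sqrt d .$$

Throughout, $L=\lceil\log_2T\rceil$, and $H=\max_{2\le i\le d}i\,\Delta_i^{-2}$.

## 3. Algorithm and Main Results

**Theorem 1.** *There is an absolute constant $c_0$ such that the following holds for $T\ge 2$ with $T\ge c_0L^4d\log n$. Let*
$$\epsilon_T=c_0\Big(L^{28}\sigma\sqrt{\frac{d\log n}{T}}+\gamma_{\max}\sqrt{dL}+\frac1T\Big).$$
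*Algorithm 2, given only the arms and $T$, runs in time polynomial in $n,d,T$ and satisfies:*

*(i) $\Delta_{\hat\imath}\le\epsilon_T$ with probability at least $1-1/T$.*

*(ii) If $\Delta_2>0$ and $\Delta_d>\epsilon_T$, then $\mathbb P[\hat\imath\ne1]\le(1+32\sigma^2HL^3)/T$.*

Voting over budgets, as in Zhu et al. (2022) and Balagopalan et al. (2026), makes the error exponentially small.

**Corollary 2.** *There is an algorithm, given only the arms and $T$, with the following property. Let $T_0$ be any power of two at which Theorem 1(ii) applies and gives error at most $1/4$. If $T\ge2LT_0$, then*
$$\mathbb P[\hat\imath\neq1]\le\exp\Big(-\frac{T}{32LT_0}\Big)+L\exp\Big(-\frac{T\Delta_2^2}{4\sigma^2L^2}\Big).$$

Since $d/\Delta_d^2\le H$, one can take $T_0=\tilde O\big((d+\sigma^2H)\log n+1/\Delta_d\big)$, with logarithms of these quantities hidden, provided $\gamma_{\max}\le\Delta_d/(2c_0\sqrt{d\log_2T_0})$. Up to logarithms, $\sigma^2H\log n$ is the worst-case complexity that Alieva et al. obtain when (1) is an equality.

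We use the parameters
$$m=512dL,\quad M=\lceil\log_2n\rceil+4,\quad D=40L,\quad\rho=D^{-4},\quad B=16D^6,$$
$$\Gamma=D^7B^3,\qquad\lambda=\frac1{dT^2},\qquad N=\Big\lfloor\frac{T}{2^{10}L^2MmD}\Big\rfloor .$$
Let $J$ be the least positive integer with $B^J\ge\sqrt m$. The condition on $T$ ensures $N\ge1$ and $J+1\le L$.

### 3.1. Verdicts

Fix a precision $\eta$ and put $h_\ell=\eta B^{-\ell}$. The *level-$\ell$ verdict* of arm $i$ against arm $z$ is obtained by averaging $NB^{2\ell}$ comparisons. It is *above* if the average exceeds $h_\ell/2$, *below* if the average is less than $-h_\ell/2$, and *tied* otherwise. An arm is tied with itself. Within a run, each verdict is computed at most once and then stored.

A verdict is *valid* if "above" implies $y_i>y_z$, "below" implies $y_i<y_z$, and "tied" implies $|y_i-y_z|\le h_\ell$. By (1), it is valid whenever the average is within $h_\ell/2$ of its mean. So each verdict is invalid with probability at most
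$$2\exp(-N\eta^2/8\sigma^2). \tag{2}$$
Ties need not be transitive, and arbitrarily close arms may receive a strict verdict.

### 3.2. Building a shortlist

**Algorithm 1: Shortlist($\eta$).** Start with $S=[n]$ and an empty list. Repeat the round below at most $M$ times. If $|S|\le m$ at the start of a round, move $S$ to the list and stop. Also stop if the total number of comparisons would exceed $2^9MmDN$.

1. **Anchors.** Draw $32m$ arms independently and uniformly from $S$. Insert them in order into a binary search tree, using level-0 verdicts. An arm stops when it ties with a pivot, and becomes a pivot when it reaches an empty slot. Call the pivots $p_1,p_2,\dots$ from top to bottom. Stop the run if the tree has more than $D$ layers.
2. **Pool.** Independently, draw a uniform set of $m$ distinct arms from $S$. Route each through the tree without inserting it. Its *place* is either a tie with a pivot or an empty slot. *Retain* all tied arms, and each arm that is alone in its slot. Order the retained arms by place from top to bottom, using a fixed order within a place. Let $p(i)$ be the pivot tied with $i$, or the pivot immediately above its slot ($p_1$ for the top slot). Put $e_i=x_i-x_{p(i)}$.
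3. **Audit.** Run the procedure of Section 4 on the tied pool arms. It produces *reports* $(F,\ell)$, where $F$ is a set of tied pool arms and $1\le\ell\le J$.
4. **Tests.** A *test* is a pair $(k,q)$ with $q\ge d$, such that there are at least $q$ retained arms and none of the first $q$ is placed lower than a tie with $p_k$. For an arm $x$, put
$$v=x-x_{p_k},\qquad V=\lambda I+\sum_{\text{first }q}e_ie_i^\top .$$
Let $a_i=e_i^\top V^{-1}v$ for the first $q$ retained arms and $a_i=0$ for the rest. Write $a(F)=\sum_{i\in F}a_i$. The test *rejects* $x$ if
$$v^\top V^{-1}v\le\tfrac1{16}\qquad\text{and}\qquad|a(F)|\le B^{-\ell}\ \text{ for every report }(F,\ell). \tag{3}$$
5. **Update.** Move the pool from $S$ to the list. Delete from $S$ every arm rejected by some test.

Condition (3) says that $x$ is close to the anchor $p_k$, as measured by sample arms placed at least as high, and that the audit gives no reason to distrust this. We try every test because we do not know where $x$ belongs.

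For the next two lemmas, fix any table of valid verdicts for all pairs and levels, and ignore the cap on comparisons.

**Lemma 3.** *If $S'$ is the active set after a round that starts from $S$, then $\mathbb E|S'|\le|S|/2$.*

**Lemma 4.** *Condition on the pool and on an anchor tree with at most $D$ layers. With probability at least $1-T^{-6}$, if a test rejects arm 1, then the pool contains $d$ arms with gaps at most*
$$\epsilon(\eta):=3\Gamma\eta+2\sqrt m\,\gamma_{\max}+2/T .$$

**Theorem 5.** *If $\eta\ge\sigma\sqrt{32L/N}$, then with probability at least $3/4$ the output of Shortlist($\eta$) contains arm 1 or contains $d$ arms with gaps at most $\epsilon(\eta)$.*

### 3.3. Choosing from the shortlist

**Algorithm 2.** For each $\eta\in\{2^{-k}/\Gamma:0\le k<L\}$, run Shortlist($\eta$) independently $L$ times. Hold a knockout tournament on the union of the lists. In each round, pair the players uniformly at random, with a bye if needed, and divide $T/(2L)$ comparisons equally among the matches, rounding down. The sign of the average decides each match. Output the winner.

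## 4. The Audit

The audit samples from a hierarchy that would be too expensive to compute in full.

**The hierarchy.** Give each tied pool arm an independent uniform *priority* in $[0,1]$. The pool arms tied with a given anchor pivot form a *cluster of generation 1*, whose *center* is that pivot.

A cluster $C$ of generation $\ell\le J$ is split by quicksort with level-$\ell$ verdicts. The root *node* is $C$. The pivot of a nonempty node is its member of smallest priority. The members tied with this pivot form a cluster of generation $\ell+1$ centered at the pivot. The members above and below it form the two child nodes.

The *width* $w(C)$ is the length of the smallest interval containing the utilities of $C$ and of its center $z(C)$. In generation $\ell$ we have $w(C)\le2h_{\ell-1}$.

**Checks.** Put $\beta_j=\rho B^{-2j}$. A *check of type $j$* uses three ingredients.

- Its *helpers* are the arms with priority at most $\beta_j$.
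- Its *sample* contains each tied pool arm independently with probability $\beta_j$.
- Every cluster of generation at most $j$ is *open*. A later cluster is open if its parent, if it has one, is open and a coin with bias $B^{-2}$ lands heads. Coins are indexed by generation and center.

The check descends through the hierarchy carrying only its helpers and its sample. It enters only open clusters of generation at most $J$, and only their first $D$ layers. It *visits* a node only if the node contains a helper. The pivot of such a node is a helper, so it is known. For each visited node $U$ in a cluster of generation $\ell\ge j$, the check reports $(U\cap\text{sample},\ell)$.

The audit runs $D$ checks of each type $j=0,\dots,J$. They share the priorities but use independent samples and coins. A large type looks at few arms in all clusters, and a small type looks at more arms in few clusters. Either way, an arm is examined at level $\ell$ with probability at most $2\rho B^{-2\ell}$, which offsets the cost of that level.

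**Theorem 6.** *Fix a valid table, an anchor tree and a pool of at most $m+1$ arms.*

*(a) An arm is a helper or is sampled in some check with probability at most $3D\rho$. Deleting any other arm from the pool leaves the reports unchanged.*

*(b) The audit uses at most $mN$ comparisons in expectation, and $\mathbb E\sum_{(F,\ell)}|F|B^{2\ell}\le(m+1)/1600$.*

*(c) Fix a vector $a$ with $\|a\|_2\le1$ and at most $m$ nonzero entries, supported on generation-1 clusters of total width $W$. With probability at least $1-T^{-8}$, either some report has $|a(F)|>B^{-\ell}$, or*
$$\Big|\sum_ia_i\,(y_i-y_{p(i)})\Big|\le\frac W{4D}+\Gamma\eta. \tag{4}$$

Cauchy–Schwarz alone bounds the left side of (4) by $\sqrt m\,\eta$. The audit replaces $\sqrt m$ with the polylogarithmic factor $\Gamma$, and this is what brings the budget down from $d^2$ to $d$.

## 5. Lower Bounds

The noise term of Theorem 1 is necessary even when (1) is an equality. The construction is standard; we include it to cover comparison feedback.

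**Theorem 7.** *Let $d\ge16$ and $d\le n\le2^d$. There is a set of at most $n$ arms on which every algorithm has, for some instance with $\gamma_{\max}=0$, Gaussian noise and equality in (1),*
$$\mathbb E\Delta_{\hat\imath}\ge c\min\Big\{1,\ \sigma\sqrt{\frac{d\log n}{T\log d}}\Big\},$$
*where $c>0$ is an absolute constant.*

The misspecification term is also necessary. If $d\ge8\log n/\gamma^2$, there are $n$ arms for which every standard basis vector of $\mathbb R^n$ is within $\gamma$ of a linear function (Lattimore et al., 2020, Section 3). A comparison touches two arms. Taking $n=8T$ and rescaling therefore forces an expected gap of order $\min\{1,\gamma_{\max}\sqrt{d/\log T}\}$ whenever $d\ge 8\log(8T)$.

Finally, no fixed design can replace our algorithm.

**Theorem 8.** *Let $d\ge k+k^2$ and $n=\lfloor e^{k/256}\rfloor\ge4$. There are $n$ arms in $\mathbb R^d$ with the following property. Any algorithm that chooses $T\le n/4$ pairs before seeing feedback has $\mathbb P[\Delta_{\hat\imath}\ge1/5]\ge1/4$ on some instance satisfying (1) with $\gamma_{\max}=\sigma=0$.*

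## 6. Conclusion

Up to logarithmic factors, the worst-case guarantees of linear pure exploration need only that comparisons point the right way with at least a linear margin. Three limitations remain. Our powers of $\log T$ are large, so the algorithm is not practical as stated. Our bounds use the geometry of the arms only through $d$ and $n$. Our analysis also needs $\mu$ to be fixed, and we do not know whether an adversary who changes $\mu$ in response to the queries can force a worse rate.

## A. Missing Proofs from Section 3

The proofs below use Theorem 6, which is proved independently in Appendix B. We begin with two standard facts.

**Lemma 9.** *Consider quicksort with valid verdicts on at most $T$ items. Suppose the pivot of each non-root node is uniform in that node, given the pivots above it. A fixed item passes through more than $D$ nodes with probability at most $e^{-13L}$.*

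*Proof.* With probability at least $1/2$, a pivot has a rank that leaves at most three quarters of the node on each side. Ties only shrink the children. Fewer than $3L$ such steps can occur before the last node of a path. A path with more than $D$ nodes contains at least $39L$ such trials, so Hoeffding's inequality gives the bound. ∎

**Lemma 10.** *Let $e_1,e_2,\dots\in\mathbb R^d$ and $b_1,b_2,\dots\in\mathbb R$ be finite sequences. Define*
$$V_i=\lambda I+\sum_{t\le i}e_te_t^\top,\qquad g_i=e_i^\top V_{i-1}^{-1}e_i,\qquad\hat b_i=e_i^\top V_{i-1}^{-1}\sum_{t<i}b_te_t .$$
*Then $\sum_{i:\,g_i\le1}\hat b_i^2\le6\|b\|_2^2$.*

*Proof.* Let $Q_i$ be the minimum of $\lambda\|u\|^2+\sum_{t\le i}(b_t-\langle u,e_t\rangle)^2$, attained at $u_i$. Then $\hat b_i=\langle u_{i-1},e_i\rangle$, and
$$Q_i-Q_{i-1}=\min_u\Big\{\|u-u_{i-1}\|_{V_{i-1}}^2+(b_i-\langle u,e_i\rangle)^2\Big\}=\frac{(b_i-\hat b_i)^2}{1+g_i}.$$
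Taking $u=0$ shows that $Q_i\le\|b\|^2$. Hence $\sum_{g_i\le1}(b_i-\hat b_i)^2\le2\|b\|^2$. Now use $\hat b_i^2\le2b_i^2+2(b_i-\hat b_i)^2$. ∎

**Proof of Lemma 3.** We ignore the rule that stops the run on a deep tree, since it can only help. It suffices to show that a uniform arm of $S$ outside the pool is rejected with probability at least $1/2$.

Add this arm to the pool and perform Steps 2 and 3 on all $m+1$ arms. Apply the notation of Lemma 10 to the retained arms in order. Call arm $i$ *good* if:

1. it is retained;
2. it is neither a helper nor sampled in any check;
3. it is not among the first $d$ retained arms, and $g_i\le1/16$;
4. $|\hat b_i|\le B^{-\ell}$ for the indicator $b$ of every report $(F,\ell)$.

Deleting a good arm $i$ changes neither the retention of the other arms nor the reports. In the round run on those other arms, take $p_k=p(i)$ and let $q$ count the retained arms preceding $i$. This is a test. For $x=x_i$ it has $v=e_i$, $v^\top V^{-1}v=g_i$ and $a(F)=\hat b_i$, so it rejects $i$. By exchangeability, it remains to show that the expected fraction of arms that are not good is at most $1/2$.

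*Condition 1.* For an empty slot $s$, let $\pi_s$ be the fraction of $S$ routed to it, and put $\Phi=\sum_s\pi_s^2$. The next anchor lands in $s$ with probability $\pi_s$. It is then uniform among the arms routed there, so the two new slots have expected total squared mass at most $\frac23\pi_s^2$. The expected decrease of $\Phi$ is thus at least $\frac13\sum_s\pi_s^3\ge\Phi^2/3$. By Jensen's inequality and induction, $\mathbb E\Phi\le3/(t+3)$ after $t$ anchors. Two distinct uniform arms share a slot with probability at most $\mathbb E\Phi$. So condition 1 fails with probability at most $m\cdot3/(32m)=3/32$.

*Condition 2.* This fails with probability at most $3D\rho$, by Theorem 6(a).

*Condition 3.* We have
$$\prod_i(1+g_i)=\lambda^{-d}\det V_{\rm last}\le\big(1+4(m+1)/\lambda\big)^d\le T^{5d}.$$
So at most $5dL\ln2/\ln(17/16)\le58dL$ arms have $g_i>1/16$. Together with the first $d$ arms, these form a fraction at most $1/8$.

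*Condition 4.* By Lemma 10, a report $(F,\ell)$ causes at most $6|F|B^{2\ell}$ failures among the arms satisfying condition 3. By Theorem 6(b), the expected fraction of such failures is at most $6/1600$.

These four bounds sum to less than $1/2$. ∎

**Proof of Lemma 4.** There are at most $32m^2\le T^2$ tests. For each test, the vector $a$ belonging to arm 1 is determined before the audit. Apply Theorem 6(c) to its restriction to the tied arms, for every test with $v^\top V^{-1}v\le1/16$. The identity in the next display shows that these vectors have norm at most one. All these conclusions hold with probability at least $1-T^{-6}$.

Suppose $(k,q)$ rejects arm 1, and let $u=y_1-y_{p_k}$. We have
$$v=\sum_ia_ie_i+\lambda V^{-1}v,\qquad\|a\|_2^2+\lambda\|V^{-1}v\|_2^2=v^\top V^{-1}v\le\tfrac1{16}.$$
Take the inner product of the first identity with $\theta$. Using $\|a\|_1\le\sqrt m/4$ and $\sqrt\lambda\|\theta\|_2\le3/T$ gives
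$$u\le\sum_ia_i(y_i-y_{p(i)})+\Big(2+\frac{\sqrt m}2\Big)\gamma_{\max}+\frac3{4T}. \tag{5}$$

Consider first the arms in slots. Each slot above $p_k$ holds at most one retained arm. For that arm, $|y_i-y_{p(i)}|$ is at most the length of the slot's utility interval, where the top slot ends at $y_1$. These lengths sum to $u$. Since $\|a\|_\infty\le1/4$, such arms contribute at most $u/4$ to (5).

The clusters of $p_1,\dots,p_k$ and their centers have utilities in $[y_{p_k}-\eta,\,y_1]$. Clusters in the same layer of the anchor tree are separated by strict verdicts, so their intervals are disjoint. Their total width is therefore at most $D(u+\eta)$. By (3) and (4), the tied arms contribute at most $(u+\eta)/4+\Gamma\eta$.

Substituting into (5),
$$u\le\big(2\Gamma+\tfrac12\big)\eta+(4+\sqrt m)\gamma_{\max}+\frac3{2T}.$$
Each of the first $q\ge d$ retained arms has gap at most $u+\eta\le\epsilon(\eta)$. ∎

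**Proof of Theorem 5.** Draw all verdicts in advance, and form a corrected table by replacing each invalid entry with a valid one. The actual run reads at most $T$ entries. By (2), it coincides with the run on the corrected table except with probability $2Te^{-4L}$. Condition on the corrected table, which is independent of the algorithm's own randomness.

By Lemma 9, some anchor tree is too deep with probability at most $32mMe^{-13L}$. By Lemma 3, arms remain active after $M$ rounds with probability at most $n2^{-M}\le1/16$. A round costs at most $33mDN+mN\le34mDN$ comparisons in expectation, so the cap is reached with probability at most $34/512$. Lemma 4 fails in some round with probability at most $MT^{-6}$.

These probabilities sum to less than $1/4$. Outside these events, arm 1 either joins the list or is rejected, and in the second case Lemma 4 applies. ∎

**Proof of Theorem 1.** The shortlists use at most $T/2$ comparisons. Their union has size $K\le L^2Mm$, and the tournament has at most $L$ rounds, so the budget is respected. All steps take polynomial time.

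Put $\eta_0=\sigma\sqrt{32L/N}$. Then $\Gamma\eta_0=O\big(L^{28}\sigma\sqrt{d\log n/T}\big)$. If $\Gamma\eta_0>1$, we have $\epsilon_T\ge1$ and there is nothing to prove. Otherwise some grid value satisfies
$$\eta\ge\eta_0,\qquad\Gamma\eta\le\max\{2\Gamma\eta_0,\,2/T\}.$$
For $c_0$ large enough, $\epsilon(\eta)\le\epsilon_T/2$. Except with probability $4^{-L}$, one of the $L$ runs at this value satisfies the conclusion of Theorem 5.

In a round with $k$ players, each match receives at least $T/(2Lk)$ comparisons. Except with probability $2Ke^{-4L}$, all match averages are within
$$r_k=4\sigma L\sqrt{k/T}$$
of their means. By (1), an arm can then lose only to an arm whose utility is at most $r_k$ lower. The best utility in the field thus drops by at most $r_k$ in that round. Summed over rounds, the drop is $O(\sigma L\sqrt{K/T})\le\epsilon_T/2$. This proves (i).

For (ii), fewer than $d$ arms have gap at most $\epsilon_T$, so arm 1 is on the list. Let $i$ be the largest index with $\Delta_i\le r_k$. Then $i<d$, and if $i\ge2$ we have $i\le H\Delta_i^2\le Hr_k^2$. Arm 1 is therefore paired with an opponent of gap at most $r_k$ with probability at most
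$$\frac{Hr_k^2}{k-1}\le\frac{32\sigma^2HL^2}{T}.$$
Summing over at most $L$ rounds gives (ii). ∎

**Proof of Corollary 2.** For each $k=1,\dots,L$, spend $T/(2L)$ comparisons on independent runs of Algorithm 2 with budget $2^k$, and nominate the most frequent output. Skip values of $k$ for which no run is possible. Compare each pair of nominees $\lfloor T/L^2\rfloor$ times, and output a nominee that wins all its matches if there is one.

At $2^k=T_0$ there are at least $T/(4LT_0)$ runs. By Hoeffding's inequality, arm 1 fails to be nominated with probability at most $\exp(-T/(32LT_0))$. By (1), it loses any given match with probability at most $\exp(-T\Delta_2^2/(4\sigma^2L^2))$. ∎

## B. Missing Proofs from Section 4

**Proof of Theorem 6(a) and (b).** An arm is a helper or is sampled with probability at most $\beta_0+D\sum_j\beta_j\le3D\rho$. No other arm is ever examined, which proves (a).

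The coins are independent of the priorities and samples. In a check of type $j$, a given arm is sampled and lies in an open cluster of generation $\ell$ with probability at most
$$\beta_j\min\{1,B^{-2(\ell-j)}\}\le\rho B^{-2\ell}.$$
The same bound holds for being a helper in such a cluster. The arm lies in at most $D$ visited nodes of that cluster. Summing over $D(J+1)$ checks and $J$ generations,
$$\mathbb E\sum_{(F,\ell)}|F|B^{2\ell}\le(m+1)D^2J(J+1)\rho\le\frac{m+1}{1600}.$$
The expected number of comparisons is at most $2N$ times this bound. ∎

**Proof of Theorem 6(c).**

*Step 1: typical priorities.* We claim that the following two properties hold except with probability $T^{-9}$.

- **(P1)** Every quicksort tree in the hierarchy has at most $D$ layers.
- **(P2)** For every $j$, every node with at least $4/(\rho\beta_j)$ members contains an arm of priority at most $\beta_j$.

A non-root node contains none of the pivots chosen above it, in any generation. Given those pivots, the priorities of its members are exchangeable, so its own pivot is uniform. Lemma 9 then bounds the failure probability of (P1) by $(m+1)Je^{-13L}$.

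Under (P1), a node is specified by its generation-1 cluster and a sequence of at most $JD$ pivots and outcomes. Since the table is fixed, such descriptions define a fixed family of at most $(m+1)(3m+4)^{JD}\le e^{D^3}$ sets. A set with at least $4/(\rho\beta_j)$ members has no priority below $\beta_j$ with probability at most $e^{-4D^4}$. A union bound proves the claim. From now on, fix priorities satisfying (P1) and (P2).

*Step 2: decomposition.* Let $\mathcal C_1$ be the clusters in the statement, and let $\mathcal C_\ell$ be their descendants in generation $\ell$. Define
$$X(C)=\sum_{i\in C}a_i\,(y_i-y_{z(C)}),\qquad A(C)=\max_{U\text{ a node of }C}|a(U)| .$$
For a node $U$, let $\delta_U$ be the utility of its pivot minus that of its parent's pivot. At the root, use $z(C)$ in place of the parent's pivot. Telescoping along the path of each arm gives
$$X(C)=\sum_U\delta_U\,a(U)+\sum_{C'}X(C'),$$
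where $C'$ ranges over the child clusters of $C$.

Nodes in one layer have disjoint utility intervals, and the two children of a node lie on opposite sides of its pivot. Hence
$$\sum_U|\delta_U|\le D\,w(C),\qquad\sum_{C'}w(C')\le D\,w(C). \tag{6}$$
The clusters of generation $J+1$ contribute at most $h_J\|a\|_1\le\eta$. Therefore
$$\Big|\sum_{C\in\mathcal C_1}X(C)\Big|\le\eta+D\sum_{\ell=1}^J\sum_{C\in\mathcal C_\ell}w(C)A(C). \tag{7}$$

*Step 3: heavy clusters are detected.* For $0\le j\le\ell$, define
$$\mathcal H_{\ell j}=\{C\in\mathcal C_\ell:A(C)>2B^{-\ell}/\beta_j\},\qquad\omega_{\ell j}=2h_{\ell-1}B^{2(\ell-j)} .$$
We show that a check of type $j$ produces a report with $|a(F)|>B^{-\ell}$ with probability at least $1/4$ in each of two cases:

- $j=\ell$ and $\mathcal H_{\ell\ell}$ is nonempty;
- $j<\ell$ and $\mathcal H_{\ell j}$ has total width greater than $2\omega_{\ell j}$.

Let $\mathcal G$ consist of those $C\in\mathcal H_{\ell j}$ with $\sum_{i\in C}a_i^2\le B^{-2(\ell-j)}$. In the first case $\mathcal G=\mathcal H_{\ell\ell}$, and all its members are open.

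In the second case, at most $B^{2(\ell-j)}$ clusters are excluded from $\mathcal G$. So $\mathcal G$ has total width $G>\omega_{\ell j}$. We use the second-moment method for percolation on a tree (Lyons, 1990). Let $Z$ be the total width of the open members of $\mathcal G$, and put $p=B^{-2(\ell-j)}$. Then $\mathbb EZ=pG$.

If the last common ancestor of two clusters has generation $t>j$, both are open with probability $p^2B^{2(t-j)}$. Here a cluster counts as its own ancestor. If there is no such common ancestor, they are open independently. By (6), the generation-$\ell$ descendants of one generation-$t$ cluster have total width at most $2h_{t-1}D^{\ell-t}$. Thus
$$\mathbb EZ^2\le p^2G\Big(G+\sum_{t=j+1}^{\ell}B^{2(t-j)}\,2h_{t-1}D^{\ell-t}\Big)=p^2G\Big(G+\omega_{\ell j}\sum_{t=j+1}^{\ell}(D/B)^{\ell-t}\Big)\le3p^2G^2 .$$
So some member of $\mathcal G$ is open with probability at least $1/3$.

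In either case, condition on the coins and choose an open $C\in\mathcal G$. It has a node $U$ with $|a(U)|>2B^{-\ell}/\beta_j$. By Cauchy–Schwarz,
$$|U|\ge a(U)^2B^{2(\ell-j)}\ge\frac4{\rho\beta_j}.$$
By (P2), $U$ contains a helper, and then so do all its ancestors. Hence the check visits $U$ and reports $F=U\cap\text{sample}$.

The sample is independent of everything conditioned on. The mean of $a(F)$ has absolute value greater than $2B^{-\ell}$, and its variance is at most $\beta_jB^{-2(\ell-j)}=\rho B^{-2\ell}$. Chebyshev's inequality gives $|a(F)|>B^{-\ell}$ with probability at least $3/4$. This proves the claim.

If either case occurs for some $(\ell,j)$, the $D$ independent checks of type $j$ all miss with probability at most $(3/4)^D\le T^{-16}$.

*Step 4: summing up.* Suppose neither case occurs for any $(\ell,j)$. Then every $C\in\mathcal C_\ell$ satisfies
$$A(C)\le\frac{2B^{-\ell}}{\rho}+\sum_{j<\ell}\mathbf 1[C\in\mathcal H_{\ell j}]\,\frac{2B^{-\ell}}{\beta_{j+1}} .$$
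By (6), $\mathcal C_\ell$ has total width at most $D^{\ell-1}W$. The first term therefore contributes to (7) at most
$$\frac{2W}\rho\sum_{\ell\ge1}(D/B)^\ell\le\frac{4DW}{\rho B}=\frac W{4D}.$$
Each of the at most $J^2$ pairs $(\ell,j)$ in the second term contributes at most
$$D\cdot2\omega_{\ell j}\cdot\frac{2B^{-\ell}}{\beta_{j+1}}=8D^5B^3\eta .$$
Since $1+8J^2D^5B^3\le\Gamma$, inequality (4) follows. ∎

## C. Proofs for Section 5

**Proof of Theorem 7.** Let $k=\lfloor\log n/\log d\rfloor$ and $b=\lfloor d/k\rfloor\ge4$. Form $k$ blocks of $b$ coordinates. An arm selects one coordinate in each block, so there are $b^k\le n$ arms. In each block, let $\theta$ equal
$$\delta=\min\{1/k,\ \sigma\sqrt{b/(8T)}\}$$
at one uniformly random coordinate and zero elsewhere.

Fix all blocks but one. Let $P_t$ be the law of the interaction when coordinate $t$ of that block is chosen, and let $P_0$ be the law when the block is zero. A comparison involves at most two coordinates of the block, so $\sum_t\mathrm{KL}(P_0\|P_t)\le T\delta^2/\sigma^2$. By Pinsker's inequality, the output is right in this block with probability at most
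$$\frac1b+\sqrt{\frac{T\delta^2}{2b\sigma^2}}\le\frac12 .$$
The expected gap is thus at least $k\delta/2$. The claim follows from $k^2b\ge kd/2$. ∎

**Proof of Theorem 8.** By Hoeffding's inequality for random sign vectors, there are unit vectors $v_1,\dots,v_n\in\mathbb R^k$ with $|\langle v_i,v_j\rangle|\le1/8$ for $i\ne j$. Take $x_i=(v_i,\,v_i\otimes v_i)$. Some arm $s$ is queried with probability at most $2T/n\le1/2$. Put $t_i=\langle v_i,v_s\rangle$, and note that both $t_i$ and $t_i^2$ are linear in $x_i$. We define two instances.

- In the first, $y_i=t_i/4$ and $\mu_{ij}=(t_i-t_j)/2$. Every arm other than $s$ has gap at least $7/32$.
- In the second, $y_i=(t_i-2t_i^2)/4$. We keep $\mu_{ij}=(t_i-t_j)/2$ for $i,j\ne s$, and set $\mu_{is}=-\mu_{si}=(1+t_i)/2$ for $i\ne s$. Arm $s$ has gap at least $27/128$.

The first instance clearly satisfies (1). So does the second: the function $(t-2t^2)/4$ has slope in $[1/8,3/8]$ on $[-1/8,1/8]$, and $0<y_i-y_s\le(1+t_i)/4$.

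When $s$ is not queried, the two instances give identical observations, and any output has gap greater than $1/5$ in at least one of them. The two failure probabilities therefore sum to at least $1/2$. ∎
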